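# How Accurately Must the Behavior Policy Be Known? Competitive Off-Policy Evaluation for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation in multi-armed bandits with bounded rewards when the behavior probabilities are reported with relative error at most $\varepsilon$. Estimators are judged by their competitive ratio against an oracle that knows the behavior policy. First, for target policies supported on $s$ actions, we determine the minimax ratio up to universal constants, for every $s$, every sample size $n$ and every $\varepsilon\in(0,1]$. When $n\ge s$, it is of order
$$\max_{j\ge0}\;(j+1)\Big(\frac{s}{U_j(1/\varepsilon)^2}\Big)^{j/(j+1)},$$
where $U_j$ is the Chebyshev polynomial of the second kind. The oracle risk is therefore attainable up to a constant exactly when $\varepsilon\lesssim s^{-1/2}$. Past this threshold the ratio undergoes infinitely many phase transitions, and any fixed accuracy leaves it at $s^{1-o(1)}$. Second, we construct a single estimator that does not know $\varepsilon$. It matches the oracle when the report is exact, and it retains the guarantee of the plug-in estimator when the report is arbitrary. Over $\varepsilon\le1/2$ it loses a factor of at most $\sqrt{\log s}$, which we show to be unavoidable.

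## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data collected under a different behavior policy. Many methods divide the observed rewards by the behavior probabilities, also called propensities. The propensities available to a statistician are seldom exact. They may have been rounded when logged, approximated by simulation, or fitted to other data.

Ma, Zhu, Jiao and Wainwright [MZJW21] showed that propensities have a large value in finite samples. Suppose that the target policy is supported on $s$ of $k$ actions. They proved that the best estimator without propensities loses a worst-case factor between $s/\log k$ and $s$ in mean-squared error, relative to an oracle that has them. The lower bound requires $n\gtrsim k/\log k$. We ask how much of this value survives when the propensities are slightly wrong.

### 1.1 Gaps in the current understanding

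**Inexact propensities.** The partial knowledge considered in [MZJW21] is a lower bound on the smallest propensity. That model does not approach the known-policy setting as the information improves. It therefore does not tell us whether propensities accurate to one percent are nearly as good as exact ones or nearly useless.

**Unknown accuracy.** Reported propensities rarely come with an error bound. Can an estimator benefit fully from a good report while remaining protected against a bad one?

### 1.2 Contributions and organization

Section 2 formulates the problem, Section 3 states the results, and Section 4 proves them. Three lemmas are proved in the appendices.

**Known accuracy.** Theorem 1 gives the minimax competitive ratio in closed form. The upper bound assigns to each action a polynomial correction whose degree depends on its reported propensity. The lower bound uses an explicit prior on the unit circle. For $n\ge s$, the formula specializes as follows.

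| Relative error | Order of the minimax ratio |
|---|---|
| $\varepsilon\le s^{-1/2}$ | $1$ |
| $s^{-1/2}\le\varepsilon\le s^{-1/10}$ | $\varepsilon\sqrt s$ |
| $s^{-1/10}\le\varepsilon\le s^{-1/22}$ | $(s\varepsilon^4)^{2/3}$ |
| $\vdots$ | $\vdots$ |
| fixed $\varepsilon\in(0,1)$ | $s\sqrt{\log s}\,\exp\big(-\sqrt{8\operatorname{arccosh}(1/\varepsilon)\log s}\,\big)$ |
| $1-\varepsilon\le1/\log^2s$ | $s/\log s$ |

**Unknown accuracy.** Theorem 2 provides an adaptive estimator. Theorem 3 shows that its extra factor is of the optimal order throughout the second row of the table.

### 1.3 Related work

**Minimax analysis of OPE.** Finite-sample bounds were developed by Li et al. [LMS15] and Wang et al. [WAD17]. We take the competitive ratio and the characterization of the oracle risk from [MZJW21]. The importance of known propensities in large models goes back to Robins and Ritov [RR97]; see Zeng et al. [ZBHK24] for discrete covariates. Multiplicative bands around propensities also occur in sensitivity analysis [Tan06, KZ18], where they model hidden confounding. There is no confounding in our model.

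**Inexact sampling probabilities.** The closest work is by Eden et al. [EHN+22], who estimate a sum of fixed values under the same notion of accuracy. They use collisions among samples to reduce the bias to $\varepsilon^j$, and they discovered that the sample complexity jumps with $j$. Their estimator uses one order for all items, and its guarantee involves the smallest reported probability. Their lower bound states that, for fixed $j$ and nearly uniform sampling, error $c_j\varepsilon^j$ requires $\Omega(s^{j/(j+1)})$ samples. At $j=1$ this corresponds to a ratio of $\varepsilon^2\sqrt s$, whereas the minimax ratio in that phase is $\varepsilon\sqrt s$. We need a lower bound with the sharp dependence on both $\varepsilon$ and $j$, and an upper bound that competes with the oracle for every behavior policy.

**Polynomial methods and adaptation.** Chebyshev corrections and moment matching are used as in Wu and Yang [WY19] and [MZJW21]. Eden et al. [EIN+21] localized Chebyshev estimators of support size by means of a constant-factor predictor. Higher-order bias correction more generally is developed by Robins et al. [RLTV08]. Our selection rule is Lepski's method [Lep90] in the form given in [GN97], and the proof of Theorem 3 follows the constrained-risk idea of Brown and Low [BL96].

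**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless a subscript indicates otherwise. We write $w(S)=\sum_{a\in S}w_a$ and set $0/0=0$.

## 2 Background and problem formulation

### 2.1 The bandit model and the oracle risk

We observe $n$ i.i.d. pairs $(A_i,R_i)$. The action $A_i\in[k]$ has law $\pi_{\mathsf b}$, and the reward has law $f(\cdot\mid A_i)$ on $[0,1]$. Let $r_a$ be the mean reward of action $a$, and let $w_a=\pi_{\mathsf t}(a)$ be its target probability. The goal is to estimate $V=\sum_aw_ar_a$. The oracle risk is
$$\mathcal R_n^\star(\pi_{\mathsf t};\pi_{\mathsf b})=\inf_{\widehat V}\sup_f\mathbb E(\widehat V-V)^2 .$$
For $\lambda\in[0,\infty)^k$, define
$$\Psi(\lambda)=\min_{S\subseteq[k]}\Big\{w(S)^2+\sum_{a\notin S}\frac{w_a^2}{\lambda_a}\Big\}.$$
By Proposition 1 and Theorem 1 of [MZJW21], there is a universal $c>0$ such that, for all $n,\pi_{\mathsf t},\pi_{\mathsf b}$,
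$$c\,\Psi(n\pi_{\mathsf b})\le\mathcal R_n^\star(\pi_{\mathsf t};\pi_{\mathsf b})\le3\Psi(n\pi_{\mathsf b}).\tag{1}$$
The function $\Psi$ is nonincreasing and satisfies
$$\Psi(\lambda)\le2\Psi(2\lambda),\qquad\sum_aw_a^2\min\{1,\lambda_a^{-1}\}\le\Psi(\lambda),\qquad\Psi(\lambda)\ge\frac1{4n}\ \text{ if }\sum_a\lambda_a\le n.\tag{2}$$
For the last bound, either $w(S)\ge1/2$, or Cauchy–Schwarz applies on $S^c$.

### 2.2 Reports and competitive ratios

A *report* is a vector $q\in[0,\infty)^k$. It is *$\varepsilon$-accurate* for $\pi_{\mathsf b}$ if
$$|\pi_{\mathsf b}(a)-q(a)|\le\varepsilon\,q(a)\qquad\text{for all }a.$$
An estimator may use the data, $\pi_{\mathsf t}$ and $q$. Its competitive ratio at accuracy $\varepsilon$ is
$$\mathcal C_n(\widehat V;\pi_{\mathsf t},\varepsilon)=\sup_{q,\pi_{\mathsf b},f}\frac{\mathbb E(\widehat V-V)^2}{\mathcal R_n^\star(\pi_{\mathsf t};\pi_{\mathsf b})},$$
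where $q$ is required to be $\varepsilon$-accurate for $\pi_{\mathsf b}$. This ratio is always at least one. We study
$$\mathcal C_n^\star(s,\varepsilon)=\sup_{|\operatorname{supp}\pi_{\mathsf t}|\le s}\ \inf_{\widehat V}\ \mathcal C_n(\widehat V;\pi_{\mathsf t},\varepsilon).$$
The case $\varepsilon=0$ is that of a known behavior policy. The case $\varepsilon=1$ is that of an unknown one, since the report $q\equiv1$ is then accurate for every policy.

### 2.3 Poisson sampling

We describe our estimators for a sample of size $n'\sim\mathsf{Poi}(n/2)$. The action counts $N_a\sim\mathsf{Poi}(\lambda_a)$ are then independent. Their true and reported means are
$$\lambda_a=n\pi_{\mathsf b}(a)/2,\qquad m_a=nq(a)/2 .$$
To run such an estimator on $n$ observations, draw $n'$. If $n'\le n$, use the first $n'$ observations and clip the output to $[0,1]$; otherwise return zero. This adds at most $\mathbb P(n'>n)\le2/n$ to the risk. By (1) and (2), it thus suffices to bound the Poisson risk by a multiple of $\Psi(\lambda)$. Averaging over $n'$ removes the randomization without increasing the risk.

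Let $\widehat r_a$ be the average reward observed at action $a$, with $\widehat r_a=0$ if $N_a=0$. The plug-in estimator is $\widehat V_{\mathsf{plug}}=\sum_aw_a\widehat r_a$. We have $\mathbb E(\widehat r_a-r_a)^2\le\mathbb E[(N_a+1)^{-1}]\le\min\{1,\lambda_a^{-1}\}$, and therefore
$$\sum_aw_a^2\,\mathbb E(\widehat r_a-r_a)^2\le\Psi(\lambda).\tag{3}$$

## 3 Main results

Let $T_j(\cdot)$ and $U_j(\cdot)$ be the Chebyshev polynomials of the first and second kinds. For $\varepsilon\in(0,1]$, define $\theta\in(0,1]$ by $\varepsilon=2\theta/(1+\theta^2)$, and abbreviate
$$T_j=T_j(1/\varepsilon)=\tfrac12(\theta^j+\theta^{-j}),\qquad U_j=U_j(1/\varepsilon)=\theta^{-j}\sum_{i=0}^j\theta^{2i}.$$
Our results are stated in terms of
$$\phi_j=(j+1)\Big(\frac{s}{U_j^2}\Big)^{j/(j+1)},\qquad\Phi_n(s,\varepsilon)=\max_{j\ge0}\ \min\Big\{\frac n{T_j^2},\ \phi_j\Big\}.\tag{4}$$
The term $j=0$ equals one. The maximum is attained because $U_j\ge j+1$ implies $\phi_j\to0$.

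### 3.1 Reports of known accuracy

#### 3.1.1 A corrected plug-in estimator

For $j\ge1$ and $\mu>0$, define the polynomial
$$P_{j,\mu,\varepsilon}(y)=\frac{\sum_{i=0}^j\theta^{-i}\,T_i\big((1-y/\mu)/\varepsilon\big)}{\sum_{i=0}^j\theta^{-i}\,T_i(1/\varepsilon)}.\tag{5}$$
It equals one at zero and is small on $[(1-\varepsilon)\mu,(1+\varepsilon)\mu]$. Averaging over degrees makes it decay across this interval, which allows us to compete with an oracle whose risk depends on the true propensities.

Fix a *variance budget* $B\ge1$. Set
$$J=1+\lfloor\log_{16}B\rfloor,\qquad t_1=0,\qquad t_j=32jB^{-1/(j-1)}\quad(j\ge2).$$
Let $S$ attain the minimum in $\Psi(m)$ and contain every action with $w_a=0$. Put $D_a=0$ for $a\in S$. For $a\notin S$ we have $m_a>0$, and we proceed in three steps.

1. Let $\ell_a=(1-\varepsilon)m_a$. Form the interval $I_a=[\ell_a,\min\{(1+\varepsilon)m_a,\ \ell_a+8J\}]$, and write it as $[(1-\varepsilon_a)\mu_a,(1+\varepsilon_a)\mu_a]$.
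2. Choose the order $j_a=\max\{j\le J:t_j\le\mu_a\}$, and expand $P_a(y):=P_{j_a,\mu_a,\varepsilon_a}(y)=\sum_id_iy^i$.
3. Set $h_a(i)=d_i\,i!$ for $1\le i\le j_a$ and $h_a(i)=0$ otherwise. Put $D_a=-w_a\widehat r_ah_a(N_a)$.

The estimator is $\widehat V_{\varepsilon,B}=\widehat V_{\mathsf{plug}}+\sum_aD_a$. Its bias is governed by
$$\beta(\varepsilon,B)=1+\sup_{j\ge1}\min\Big\{\frac n{T_j^2},\ (j+1)B^{-1/j}\frac s{U_j^2}\Big\}.$$

**Proposition 1.** *Suppose that $|\operatorname{supp}\pi_{\mathsf t}|\le s$ and that $q$ is $\varepsilon$-accurate. Under Poisson sampling,*
$$\sum_a\mathbb ED_a^2\lesssim B\,\Psi(\lambda),\qquad(\mathbb E\widehat V_{\varepsilon,B}-V)^2\lesssim\beta(\varepsilon,B)\,\Psi(\lambda).$$

The proof is given in Section 4.2.

#### 3.1.2 Is the corrected estimator optimal?

With the right budget, it is optimal for all values of the parameters.

**Theorem 1.** *For all $n\ge1$, $1\le s\le k$ and $\varepsilon\in(0,1]$,*
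$$\mathcal C_n^\star(s,\varepsilon)\asymp\Phi_n(s,\varepsilon).$$
*The upper bound is attained by $\widehat V_{\varepsilon,B}$ with $B=\Phi_n(s,\varepsilon)$. The lower bound holds for the uniform target on $[s]$. When $\varepsilon\le1/2$, it holds even if reports must be probability vectors.*

Sections 4.3 and 4.4 contain the proof.

The following heuristic explains the formula. Suppose that $\varepsilon\le1/2$ and that each action is seen about $\mu$ times. A correction of order $j$ leaves a squared bias of about $\theta^{2j}$. Improving on it requires actions seen $j+1$ times, at a variance of about $(cj/\mu)^{j+1}/s$. The two quantities balance at $\mu\asymp(j+1)(s\theta^{2j})^{-1/(j+1)}$. Dividing the squared bias by the oracle risk $1/(s\mu)$ gives $\phi_j$. The term $n/T_j^2$ appears because the oracle risk is never below order $1/n$.

#### 3.1.3 A closer look at the formula

Let $\alpha_j=1/(2j^2+6j+2)$, so that $\alpha_0,\alpha_1,\alpha_2,\ldots$ are $\frac12,\frac1{10},\frac1{22},\ldots$

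**Corollary 1.** *Let $n\ge s\ge2$. Then $\mathcal C_n^\star(s,\varepsilon)\asymp\max_j\phi_j$, and the following hold.*

*(a) $\mathcal C_n^\star\gtrsim\varepsilon\sqrt s$ for all $\varepsilon$, and $\mathcal C_n^\star\asymp1$ for $\varepsilon\le s^{-1/2}$.*

*(b) If $j\ge1$ and $s^{-\alpha_{j-1}}\le\varepsilon\le s^{-\alpha_j}$, then $\mathcal C_n^\star\asymp_j(s\varepsilon^{2j})^{j/(j+1)}$.*

*(c) For fixed $\varepsilon\in(0,1)$, $\mathcal C_n^\star\asymp_\varepsilon s\sqrt{\log s}\,\exp\big(-\sqrt{8\log(1/\theta)\log s}\,\big)$.*

*(d) If $1-\varepsilon\le1/\log^2s$, then $\mathcal C_n^\star\asymp s/\log s$.*

The calculations are in Section 4.5.

Part (a) says that matching the oracle requires each propensity to about $\frac12\log_2s$ significant bits. Part (d) says that, in the worst case, locating each propensity within a factor of $\log^2s$ is no better than knowing nothing.

The corrections are needed to reach these rates. Consider the Switch estimator, which uses the plug-in estimate on a set $S$ and importance sampling elsewhere, run with the reported propensities. Take $n=s=k\ge8$, $\varepsilon\le1/2$, and $q=\pi_{\mathsf t}$ uniform, so that the oracle risk is $O(1/s)$.

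- If $|S|\ge s/2$, unit rewards on $S$ produce a bias of constant order.
- Otherwise, multiply the propensities on two equal groups of about $|S^c|/2$ actions in $S^c$ by $1+\varepsilon$ and $1-\varepsilon$, and reward only one group. The bias is of order $\varepsilon$.

Every choice of $S$ thus has ratio $\gtrsim s\varepsilon^2$. In the first phase, this is the square of the optimal ratio.

### 3.2 Reports of unknown accuracy

#### 3.2.1 An adaptive estimator

Set $\sigma^2=\Psi(m)$ and $L=\lceil\log_2(2s)\rceil$. For $1\le i<L$, let
$$B_i=2^i/i,\qquad\varepsilon^{(i)}=\max\{\varepsilon\in(0,1/2]:\beta(\varepsilon,B_i)\le2^i\}.$$
Compute the corrections $D_a$ with parameters $(\varepsilon^{(i)},B_i)$, clip each to $[-\sigma2^{i/2}/i,\ \sigma2^{i/2}/i]$, and call their sum $W_i$. Put $W_L=0$. For a large universal constant $c_1$, define
$$\mathcal J_i=[W_i-c_1\sigma2^{i/2},\ W_i+c_1\sigma2^{i/2}].$$
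Take the least $i$ for which $\bigcap_{l=i}^L\mathcal J_l$ is nonempty, and let $\widehat\tau$ be the midpoint of this intersection. Finally, let $\widehat M=\sum_aw_a\mathbb 1\{N_a=0\}$ be the unobserved target mass, and set
$$\widehat V_{\mathsf{ad}}=\widehat V_{\mathsf{plug}}+\text{(projection of $\widehat\tau$ onto $[0,\widehat M]$)}.$$

**Theorem 2.** *Suppose that $|\operatorname{supp}\pi_{\mathsf t}|\le s$. Simultaneously for all $\varepsilon\in(0,1/2]$, with $\Phi=\Phi_n(s,\varepsilon)$,*
$$\mathcal C_n(\widehat V_{\mathsf{ad}};\pi_{\mathsf t},\varepsilon)\lesssim\Phi\sqrt{\log(e\Phi)}.$$
*Moreover, for every report, however inaccurate, the risk of $\widehat V_{\mathsf{ad}}$ is $\lesssim s\,\mathcal R_n^\star(\pi_{\mathsf t};\pi_{\mathsf b})$.*

This is proved in Section 4.6. In particular, the ratio is bounded whenever $\varepsilon\lesssim s^{-1/2}$. The second claim matches the guarantee for the plug-in estimator in [MZJW21, Theorem 2].

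#### 3.2.2 Is the logarithmic factor necessary?

**Theorem 3.** *There is a universal $c_0$ with the following property. Let $\pi_{\mathsf t}$ be uniform on $[s]$, let $n\ge s$ and $\varepsilon\le1$, and suppose that $x:=s\varepsilon^2\ge c_0$. Then every estimator with $\mathcal C_n(\widehat V;\pi_{\mathsf t},0)\le x^{1/4}$ satisfies*
$$\mathcal C_n(\widehat V;\pi_{\mathsf t},\varepsilon)\gtrsim\sqrt{x\log x}.$$

The proof appears in Section 4.7.

For $s^{-1/2}\le\varepsilon\le s^{-1/10}$ we have $\Phi\asymp\sqrt x$, so Theorems 2 and 3 match. Taking $\varepsilon=s^{-1/4}$ in Theorem 3 identifies the price of adaptation: for the uniform target and $n\ge s\ge2$,
$$\inf_{\widehat V}\ \sup_{0<\varepsilon\le1/2}\frac{\mathcal C_n(\widehat V;\pi_{\mathsf t},\varepsilon)}{\mathcal C_n^\star(s,\varepsilon)}\asymp\sqrt{\log s}.$$

## 4 Proofs

We write $\Phi=\Phi_n(s,\varepsilon)$ and $x_j=s/U_j^2$.

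### 4.1 Preliminaries

Both $T_j$ and $U_j$ are nonincreasing in $\varepsilon$. The sequences $T_j$, $\theta^jU_j$ and $U_j/(j+1)$ are nondecreasing in $j$. For the last of these, use $U_j=\sinh((j+1)\gamma)/\sinh\gamma$ with $\gamma=\log(1/\theta)$. We also have
$$\tfrac12\theta^{-j}\le T_j\le\theta^{-j}\le U_j\le(j+1)\theta^{-j},\qquad(j+1)\varepsilon^{-j}\le U_j\le(2/\varepsilon)^j.\tag{6}$$
The second pair holds because the roots of $U_j(\cdot)$ are symmetric in $(-1,1)$, so that $U_j(y)/y^j$ is nondecreasing on $[1,\infty)$ from $j+1$ to $2^j$.

Suppose that $j\ge1$, $\phi_j\ge\phi_{j-1}$ and $U_j\ge\rho U_{j-1}$. Then $(j+1)x_j^{j/(j+1)}\ge j(\rho^2x_j)^{(j-1)/j}$. Raising to the power $j$ gives
$$x_j^{1/(j+1)}\ge e^{-1}\rho^{2(j-1)}.\tag{7}$$
Both $\rho=1/\theta$ and $\rho=1+1/j$ are admissible.

### 4.2 Proof of Proposition 1

The following lemmas are proved in Appendix A.

**Lemma 1.** *The polynomial $P=P_{j,\mu,\varepsilon}=\sum_id_iy^i$ satisfies $d_0=1$ and $\sum_i|d_i|\mu^i\le4^j$. For $|y-\mu|\le\varepsilon\mu$,*
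$$|P(y)|\le\min\{1,4/T_j\},\qquad yP(y)^2\le16\mu/U_j^2.$$

**Lemma 2.** *Let $q$ be $\varepsilon$-accurate, let $a\notin S$, and put $j=j_a$ and $b_a=e^{-\lambda_a}P_a(\lambda_a)$. Then*
$$|b_a|\le\min\Big\{1,\frac4{T_j}\Big\},\qquad\lambda_ab_a^2\lesssim\frac{(j+1)B^{-1/j}}{U_j^2},\qquad\mathbb Eh_a(N_a)^2\lesssim B\Big(\frac1{m_a}+\min\{1,\lambda_a^{-1}\}\Big).$$

Since $\lambda\le2m$, we have $\Psi(m)\le2\Psi(\lambda)$. The last bound of Lemma 2, together with (2) and the choice of $S$, gives $\sum_a\mathbb ED_a^2\lesssim B\Psi(\lambda)$.

For the bias, note that $\mathbb E\widehat r_a=r_a(1-e^{-\lambda_a})$ and $\mathbb E[\widehat r_ah_a(N_a)]=r_ae^{-\lambda_a}(P_a(\lambda_a)-1)$. Hence
$$|\mathbb E\widehat V_{\varepsilon,B}-V|\le w(S)+\sum_{a\notin S}w_a|b_a|.$$
Write $\beta=\beta(\varepsilon,B)$, and let $S'$ attain the minimum in $\Psi(\lambda)$. We divide the actions into three groups.

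- Actions in $S\cup S'$ contribute at most $w(S)+w(S')\lesssim\sqrt{\Psi(\lambda)}$.
- Other actions with $n/T_{j_a}^2\le\beta$ contribute at most $4\sqrt{\beta/n}\lesssim\sqrt{\beta\Psi(\lambda)}$.
- At most $s$ actions remain. Each satisfies $\lambda_ab_a^2\lesssim\beta/s$, by Lemma 2 and the definition of $\beta$. Summing over them,
$$\Big(\sum w_a|b_a|\Big)^2\le\Big(\sum\frac{w_a^2}{\lambda_a}\Big)\Big(\sum\lambda_ab_a^2\Big)\lesssim\beta\,\Psi(\lambda).$$

Adding the three contributions proves the proposition. ∎

### 4.3 Proof of the upper bound in Theorem 1

We claim that for any $K\ge1$,
$$B\ge\max\{1,\Phi/K\}\quad\Longrightarrow\quad\beta(\varepsilon,B)\le1+K\Phi.\tag{8}$$
Indeed, for each $j\ge1$, either $n/T_j^2\le\Phi$ or $\phi_j\le\Phi$. In the second case $(j+1)x_j\le\Phi^{1+1/j}$, and so $(j+1)B^{-1/j}x_j\le K^{1/j}\Phi\le K\Phi$.

Take $B=\Phi$ and $K=1$. By Proposition 1, the squared bias is $\lesssim\Phi\,\Psi(\lambda)$. The same bound holds for the variance, by independence across actions, (3) and Proposition 1. ∎

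### 4.4 Proof of the lower bound in Theorem 1

**A family of priors.** We first give a construction that also serves for Theorem 3. Let $\pi_{\mathsf t}$ be uniform on $[s]$ with $s\ge2$, and give all other actions behavior and reported probability zero. Fix $\mu>0$ and $\varepsilon'\in(0,\varepsilon)$, and put $\ell=(1-\varepsilon')\mu$. In this subsection and in Section 4.7, $\lambda$ denotes a random scalar. Consider a law of $(\lambda,\xi)$ such that
$$\xi\in\{-1,1\},\qquad|\lambda-\mu|\le\varepsilon'\mu,\qquad\mathbb E\lambda\le2n/s.$$

Draw i.i.d. copies $(\lambda_a,\xi_a)$ for $a<s$, and give action $a$ the deterministic reward $(1+\xi_a)/2$. Give action $s$ reward zero and the fixed intensity $\lambda_s=4n-(s-1)\mathbb E\lambda\ge2n$. With $Z=\sum_{a\le s}\lambda_a$, set
$$\pi_{\mathsf b}(a)=\frac{\lambda_a}Z,\qquad q(a)=\frac\mu{4n}\quad(a<s),\qquad q(s)=\frac{\lambda_s}{4n}.$$
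The report is nonrandom, and $V=v_0+\frac1{2s}\sum_{a<s}\xi_a$ with $v_0=\frac{s-1}{2s}$.

Let $\mathcal N$ be the event $|Z/(4n)-1|\le(\varepsilon-\varepsilon')/2$. On $\mathcal N$, the report is $\varepsilon$-accurate and $Z\le6n$. Taking $S=\emptyset$ in (1) then gives $\mathcal R_n^\star\le18/(s\ell)$. Since $\mathbb EZ=4n$, Chebyshev's inequality yields
$$\mathbb P(\mathcal N^c)\le\frac{s\varepsilon'^2\mu^2}{4n^2(\varepsilon-\varepsilon')^2}.\tag{9}$$

Now draw independent counts $N_a\sim\mathsf{Poi}(\lambda_a)$ and list the observations in random order. If there are at least $n$, the first $n$ form an i.i.d. sample from $\pi_{\mathsf b}$, and we apply the estimator to them. Otherwise, which has probability at most $2/n$, we set $\widehat V=v_0$.

Suppose that $\Delta=\mathbb E\xi>0$. Then $V\ge v_0+\Delta/8$ except with probability $4/((s-1)\Delta^2)$. If the estimator has ratio $C$ at accuracy $\varepsilon$, Markov's inequality gives, for a universal $c$,
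$$\mathbb P\Big(\widehat V\le v_0+\frac\Delta{16}\Big)\le\mathbb P(\mathcal N^c)+\frac2n+\frac4{(s-1)\Delta^2}+\frac{c\,C}{s\ell\Delta^2}.\tag{10}$$
Under the reflected law $(\lambda,-\xi)$, the same bound holds for $\mathbb P(\widehat V\ge v_0-\Delta/16)$.

**A least favorable law.** The next lemma is proved in Appendix B.

**Lemma 3.** *Let $j\ge1$, $0<\vartheta\le j/(j+1)$, $\varepsilon'=2\vartheta/(1+\vartheta^2)$ and $0<\mu\le(j+1)/10$. There is a law of $(\lambda,\xi)$, with $\xi\in\{-1,1\}$ and $|\lambda-\mu|\le\varepsilon'\mu$, such that*
$$\mathbb E\xi=\frac{\vartheta^j}{1+\vartheta^2},\qquad\mathbb E\lambda=(1-\varepsilon'^2)\mu.$$
*Moreover, the distributions of the data from one action under $(\lambda,\xi)$ and $(\lambda,-\xi)$ have squared Hellinger distance*
$$H^2\le16(j+1)^3\varepsilon'^{2j}\Big(\frac{10e\mu}{j+1}\Big)^{j+1}.$$

**Choice of the parameters.** Since the ratio is at least one, we may assume that $\Phi$ exceeds a large universal constant. Let $j\ge1$ be the smallest maximizer in (4), and put $x=x_j$. As $n/T_j^2$ is nonincreasing in $j$, we must have $\phi_j>\phi_{j-1}$.

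For $j\ge3$, inequality (7) with $\rho=1+1/j$ gives $x^{1/(j+1)}\ge e^{-1}(4/3)^4>e^{1/7}$. Thus in all cases $j+1\le\max\{3,7\log x\}$. We also have $\Phi\le(j+1)\max\{1,x\}$, $x\le s$ and $\Phi\le n$. It follows that $x$, $s$ and $n$ are all large, and that $j\lesssim\log s$.

For a small universal constant $\kappa\le1/10$, set
$$\vartheta=\frac{j\theta}{j+1},\qquad\varepsilon'=\frac{2\vartheta}{1+\vartheta^2},\qquad\mu=\min\Big\{\kappa(j+1)x^{-1/(j+1)},\ \frac n{s(1-\varepsilon')}\Big\},$$
and use the law of Lemma 3. Then $\mathbb E\lambda\le2\ell\le2n/s$ and $\Delta\ge\theta^j/(2e)$. Furthermore,
$$1-\varepsilon'\ge\frac{(1-\vartheta)^2}2\ge\frac1{2(j+1)^2},\qquad\varepsilon-\varepsilon'=\frac{2(\theta-\vartheta)(1-\theta\vartheta)}{(1+\theta^2)(1+\vartheta^2)}\ge\frac\theta{2(j+1)^2}.$$
Together with $\varepsilon'\le2\theta$, these bounds and (9) give $\mathbb P(\mathcal N^c)\le16(j+1)^8/s$. By (6), $s\Delta^2\gtrsim x$. The first three terms in (10) therefore sum to at most $0.1$.

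**Indistinguishability.** By (6), $s\varepsilon'^{2j}\le4^j(j+1)^2x$. Hence
$$sH^2\le16(j+1)^5\,4^j(10e\kappa)^{j+1}\le10^{-2}$$
for all $j$, provided that $\kappa$ is small enough. Under each prior the data are independent across actions, and the data from action $s$ have the same law under both. The total variation distance between the two data distributions is thus at most $0.1$.

Consequently, the probability in (10) and its reflected version sum to at least $0.9$. This forces
$$C\gtrsim s\ell\theta^{2j}=\min\big\{\kappa(j+1)x^{-1/(j+1)}s\theta^{2j}(1-\varepsilon'),\ n\theta^{2j}\big\}.$$
Since $\vartheta^{j+1}\le1/e$, we have $\theta^jU_j\ge\sum_{i\le j}\vartheta^{2i}\gtrsim1/(1-\vartheta)$, and so $\theta^{2j}(1-\varepsilon')\gtrsim1/U_j^2$. Also $\theta^j\ge1/(2T_j)$. We conclude that $C\gtrsim\min\{\phi_j,n/T_j^2\}=\Phi$.

**Normalized reports.** If $\varepsilon\le1/2$, then $\mu\le2n/s$. Replace $q(s)$ by $1-(s-1)\mu/(4n)$, so that $q$ sums to one. Then $\lambda_s/(4nq(s))\in[1,1+\varepsilon'^2]$, and the report is still $\varepsilon$-accurate on $\mathcal N$. The rest of the argument is unchanged. ∎

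### 4.5 Proof of Corollary 1

Suppose that $j\ge1$ maximizes $\phi_j$. Inequality (7) with $\rho=1/\theta$ gives $\phi_j\le e(j+1)\theta^{2(j-1)}s/U_j^2$. The sum $\sum_{i\le j}\theta^{2i}$ is at least $\max\{1,j\theta^{2(j-1)}\}$, so $U_j^2\ge j\theta^{2(j-1)}T_j^2$. Hence $\phi_j\le2es/T_j^2$, and $\Phi\asymp\max_j\phi_j$ whenever $n\ge s$.

For $j\ge1$, the bounds (6) give
$$4^{-j}(s\varepsilon^{2j})^{j/(j+1)}\le\phi_j\le(s\varepsilon^{2j})^{j/(j+1)}.$$
When $\varepsilon=s^{-\alpha}$, the exponent of $s$ here is $j(1-2j\alpha)/(j+1)$. Its increment from $j$ to $j+1$ is $(1-\alpha/\alpha_j)/((j+1)(j+2))$. This proves (a) and (b).

For (c), put $u=j+1$ and $\gamma=\log(1/\theta)$. Then $\phi_j\asymp_\varepsilon su\exp(-2\gamma u-(\log s)/u)$. With $u_*=\sqrt{\log s/(2\gamma)}$,
$$2\gamma u+\frac{\log s}u=\sqrt{8\gamma\log s}+\frac{2\gamma(u-u_*)^2}u.$$
The maximum is therefore attained, up to a factor depending on $\varepsilon$, at $u=\lceil u_*\rceil$.

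For (d), when $\varepsilon=1$ we have $\phi_j\asymp s^{1-1/u}/u$, whose maximum is of order $s/\log s$. By monotonicity this is an upper bound for every $\varepsilon$. If $s$ is large and $1-\varepsilon\le1/\log^2s$, then $\gamma\lesssim1/\log s$. For $j=\lceil\log s\rceil$, (6) gives $U_j\lesssim\log s$, and so $\phi_j\gtrsim s/\log s$. ∎

### 4.6 Proof of Theorem 2

The numbers $\varepsilon^{(i)}$ are well defined, since $\beta(\cdot,B)$ is lower semicontinuous and is at most $1+s\varepsilon^2$ by (6).

**Arbitrary reports.** Let $\tau^\circ=\sum_aw_ar_a\mathbb 1\{N_a=0\}$, which lies in $[0,\widehat M]$, and let $\tau=\mathbb E\tau^\circ=V-\mathbb E\widehat V_{\mathsf{plug}}$. The terms of
$$\widehat V_{\mathsf{plug}}+\tau^\circ-V=\sum_aw_a(\widehat r_a-r_a)\mathbb 1\{N_a\ge1\}$$
are independent and centered, so its second moment is at most $\Psi(\lambda)$ by (3). Likewise $\operatorname{Var}(\tau^\circ)\le\sum_aw_a^2e^{-\lambda_a}\le\Psi(\lambda)$. With $S'$ attaining $\Psi(\lambda)$, Cauchy–Schwarz gives
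$$\mathbb E\widehat M^2\le2w(S')^2+2s\sum_{a\notin S'}w_a^2e^{-\lambda_a}\le2s\Psi(\lambda).$$
The projection of $\widehat\tau$ lies within $\min\{\widehat M,|\widehat\tau-\tau^\circ|\}$ of $\tau^\circ$. Therefore
$$\mathbb E(\widehat V_{\mathsf{ad}}-V)^2\lesssim\Psi(\lambda)+\min\{s\Psi(\lambda),\ \mathbb E(\widehat\tau-\tau)^2\},\tag{11}$$
which proves the second claim.

**Accurate reports.** Suppose that $q$ is $\varepsilon$-accurate with $\varepsilon\le1/2$. Then $\sigma^2/2\le\Psi(\lambda)\le2\sigma^2$. In particular $0\le\tau\le2\sigma\sqrt s$, so $\tau\in\mathcal J_L$ if $c_1\ge2$.

Let $i^*$ be the least $i\ge1$ with $2^i\ge2\Phi\sqrt i$. Then $2^{i^*}\lesssim\Phi\sqrt{\log(e\Phi)}$. For $i^*\le i<L$, applying (8) with $K=\sqrt i$ shows that $\beta(\varepsilon,B_i)\le2^i$. Thus $\varepsilon\le\varepsilon^{(i)}$, and Proposition 1 applies at level $i$:
$$\Big|\sum_a\mathbb ED_a-\tau\Big|\lesssim\sigma2^{i/2},\qquad\sum_a\mathbb ED_a^2\lesssim\sigma^22^i/i.$$
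Clipping at $\sigma2^{i/2}/i$ changes the mean of the sum by at most $\sum_a\mathbb ED_a^2/(\sigma2^{i/2}/i)\lesssim\sigma2^{i/2}$. The clipped terms are independent. By Bernstein's inequality, their sum is within $O(\sigma2^{i/2})$ of its mean with probability at least $1-4^{-i}$. For $c_1$ large enough, we obtain $\mathbb P(\tau\notin\mathcal J_i)\le4^{-i}$.

Put $i_0=\min\{i^*,L\}$. Let $\Lambda$ be the least $i\ge i_0$ such that $\tau\in\mathcal J_l$ for all $l\in\{i,\ldots,L\}$. Both $\widehat\tau$ and $\tau$ lie in $\mathcal J_\Lambda$, and $\mathbb P(\Lambda=l)\le4^{-(l-1)}$ for $l>i_0$. Hence
$$\mathbb E(\widehat\tau-\tau)^2\le4c_1^2\sigma^2\,\mathbb E2^\Lambda\lesssim\sigma^22^{i^*}.$$
Substituting into (11) completes the proof. ∎

### 4.7 Proof of Theorem 3

We use the construction of Section 4.4 with $\varepsilon'=\varepsilon/3$, $\delta=\varepsilon/4$ and $\mu=\kappa\sqrt{(\log x)/x}\le1$, where $\kappa$ is a small universal constant. Consider two laws.

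- Under the null, $\lambda=\mu$ and $\xi$ is uniform on $\{-1,1\}$.
- Under the alternative, $\mathbb P(\xi=y)=(1+y\delta)/2$ and $\lambda=\mu/(1+\xi\delta)$.

Both have $\mathbb E\lambda=\mu$, so they produce the same $\lambda_s$ and the same report. Under the null, the report is exact.

For one action observed $i\ge1$ times with sign $y$, the likelihood ratio is
$$(1+y\delta)^{1-i}\exp\Big(\frac{\mu y\delta}{1+y\delta}\Big).$$
For an unobserved action, it is the average over $y$ of this expression with $i=0$. The ratio differs from one by $O(\mu\delta)$ when $i\le1$, and by $O(2^i\delta)$ when $i\ge2$. The $\chi^2$-divergence for one action is thus $O(\mu^2\delta^2)$. For the full data and small $\kappa$,
$$1+\chi^2\le\exp\big(O(x\mu^2)\big)\le x^{1/8}.$$

Let $\mathcal E=\{\widehat V>v_0+\delta/16\}$. Under the null, $\mathbb E(V-v_0)^2\le1/(4s)$ and the oracle risk is $\lesssim1/(s\mu)$. The assumption on exact reports therefore gives
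$$\mathbb P_0(\mathcal E)\lesssim\frac{x^{1/4}}{s\mu\delta^2}\lesssim x^{-1/4}.$$
By Cauchy–Schwarz, $\mathbb P_1(\mathcal E)\le\sqrt{(1+\chi^2)\mathbb P_0(\mathcal E)}\lesssim x^{-1/16}$.

Now apply (10) under the alternative, where $\Delta=\delta$ and $\ell\ge\mu/2$. For large $c_0$, its left side is at least $1/2$. By (9) and $n\ge s$, the first three terms on its right side are $O(1/x)$. Hence $C\gtrsim s\mu\delta^2\asymp\sqrt{x\log x}$. ∎

## 5 Discussion

We have determined how the value of a reported behavior policy depends on its accuracy, and what it costs not to know that accuracy. The results concern orders of magnitude, and we have not optimized the constants. Three questions remain open.

**Individual targets.** Theorem 1 is sharp for the worst target of a given support size. Targets whose mass is spread over many scales may have a smaller ratio, which we have not characterized.

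**Adaptation beyond the first phase.** Theorem 3 matches Theorem 2 only for $\varepsilon\lesssim s^{-1/10}$. For less accurate reports, the counts reveal more about the size of the errors, and a smaller price of adaptation may be possible. For unknown $\varepsilon>1/2$ we prove only the bound $O(s)$.

**Accuracy on average.** Fitted propensities often come with a mean-square error bound instead of a uniform one. It would be useful to know which phases persist under such a guarantee.

## Appendix A. Auxiliary results for Proposition 1

### A.1 Proof of Lemma 1

Clearly $P(0)=1$. Each polynomial $y\mapsto T_i((1-y/\mu)/\varepsilon)$ is positive at zero and has only positive roots, so its coefficients alternate in sign. Therefore
$$\sum_i|d_i|\mu^i=P(-\mu)\le\max_{i\le j}\frac{T_i(2/\varepsilon)}{T_i(1/\varepsilon)}\le4^j.$$
The last step uses $\cosh u/\cosh v\le e^{u-v}$ for $u\ge v\ge0$, and $e^{\operatorname{arccosh}t}\in[t,2t]$ for $t\ge1$.

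For $|y-\mu|\le\varepsilon\mu$, choose $z$ on the unit circle with $\operatorname{Re}z=(1-y/\mu)/\varepsilon$. Then $|z-\theta|^2=(1+\theta^2)y/\mu$. The numerator of (5) equals $\operatorname{Re}\sum_{i\le j}(z/\theta)^i$, so its absolute value is at most
$$\min\Big\{\sum_{i\le j}\theta^{-i},\ \frac{2\theta^{-j}}{|z-\theta|}\Big\}.$$
The denominator is at least $\sum_{i\le j}\theta^{-i}$, and also at least $\frac12\sum_{i\le j}\theta^{-2i}=\frac12\theta^{-j}U_j$. This gives $|P(y)|\le1$ and $yP(y)^2\le16\mu/U_j^2$. Finally,
$$|P(y)|\le2\theta^j\,\frac{\sum_{i\le j}\theta^i}{\sum_{i\le j}\theta^{2i}}\le4\theta^j\le\frac4{T_j}.\qquad∎$$

### A.2 Proof of Lemma 2

Since $16^{J-1}\le B<16^J$, we have $t_J\le2J$ and $t_{J+1}>2(J+1)$. In particular, $\mu_a\ge4J$ implies $j=J$. Also $\varepsilon_a\le\varepsilon$, so Lemma 1 holds on $I_a$ with the numbers $T_j$ and $U_j$ evaluated at $1/\varepsilon$.

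**Bias.** We have $\lambda_a\ge\ell_a$. If $\lambda_a\notin I_a$, then $I_a=[\ell_a,\ell_a+8J]$ and $j=J$. A polynomial of degree $\nu$ bounded by one on $[-1,1]$ is bounded by $T_\nu(t)\le(2t)^\nu$ at any $t\ge1$. Hence, in this case, any polynomial $Q$ of degree $\nu$ satisfies
$$|Q(\lambda_a)|\le\Big(\frac{\lambda_a-\ell_a}{2J}\Big)^\nu\sup_{I_a}|Q|\le e^{\nu(\lambda_a-\ell_a)/(2J)}\sup_{I_a}|Q|.$$
Apply this to $P_a$, and to $yP_a(y)^2$, whose degree is $2J+1\le3J$. Whether or not $\lambda_a\in I_a$, we obtain
$$|b_a|\le\min\{1,4/T_j\},\qquad\lambda_ab_a^2\le16\mu_ae^{-2\ell_a}/U_j^2.$$
If $j<J$, then $\mu_a<t_{j+1}$. If $j=J$, then $\mu_ae^{-2\ell_a}\le(\ell_a+4J)e^{-2\ell_a}\le4J\le2t_{J+1}$. Since $t_{j+1}=32(j+1)B^{-1/j}$, the second bound follows.

**Second moment.** Suppose first that $\mu_a\ge4J$. For $1\le i\le J$, Lemma 1 gives $|h_a(i)|\le4^Ji!/\mu_a^i\le4^{J-1}/J$. Moreover, $\mathbb P(N_a\le J)\le(J+1)\mathbb E[(N_a+1)^{-1}]$. Hence $\mathbb Eh_a(N_a)^2\le2B\min\{1,\lambda_a^{-1}\}$.

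If instead $\mu_a<4J$, then $\mu_a=m_a$ and $\lambda_a\le2\mu_a$. Using Lemma 1 and $i!\le j^{i-1}$ for $1\le i\le j$,
$$\mathbb Eh_a(N_a)^2\le\sum_{i=1}^jd_i^2\,i!\,\lambda_a^i\le16^j\max_{1\le i\le j}i!\Big(\frac2{\mu_a}\Big)^i\le\frac{32}{\mu_a}\max\Big\{16,\frac{32j}{\mu_a}\Big\}^{j-1}\le\frac{32B}{m_a}.$$
The last step uses $j\le J$ and $\mu_a\ge t_j$. ∎

## Appendix B. Proof of Lemma 3

**Construction.** Integrals below are taken with respect to the uniform probability measure on the unit circle. Draw $z$ with density
$$\omega\,|1-\vartheta z|^{-4},\qquad\omega=\frac{(1-\vartheta^2)^3}{1+\vartheta^2},$$
which integrates to one by Parseval's identity. Set
$$\lambda=\frac{\mu|1-\vartheta z|^2}{1+\vartheta^2}=\mu(1-\varepsilon'\operatorname{Re}z),\qquad\mathbb E[\xi\mid z]=\operatorname{Re}\Big\{z^j\,\frac{1-\vartheta\bar z}{1-\vartheta z}\Big\}.$$
The expression in braces has modulus one, so this defines a random sign $\xi$.

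Since $\int|1-\vartheta z|^{-2}=(1-\vartheta^2)^{-1}$, we have $\mathbb E\lambda=\mu(1-\vartheta^2)^2/(1+\vartheta^2)^2=(1-\varepsilon'^2)\mu$. The density is at least $(1-\vartheta)^3/4$ everywhere, and $\lambda\ge\mu$ on half of the circle. Thus
$$\mathbb P(\lambda\ge\mu)\ge\frac1{8(j+1)^3}.\tag{12}$$

**Moments.** Let $Q$ be a real polynomial of degree at most $j$. The function
$$g(z)=\frac{z^j}{(1-\vartheta z)^3}\,Q\Big(\frac{\mu(1-\vartheta z)(1-\vartheta/z)}{1+\vartheta^2}\Big)$$
is analytic on a neighborhood of the closed unit disk. By Cauchy's formula,
$$\mathbb E[\xi Q(\lambda)]=\omega\operatorname{Re}\int\frac{g(z)}{1-\vartheta\bar z}=\omega\,g(\vartheta)=\frac{\vartheta^j}{1+\vartheta^2}\,Q(0).\tag{13}$$
Taking $Q=1$ gives the value of $\mathbb E\xi$.

For $t\ge1$, expand
$$\lambda^t=\sum_{r=0}^{t-1}\binom{t-1}r\mu^{t-1-r}\,\lambda(\lambda-\mu)^r.$$
By (13), the terms with $r<j$ contribute nothing to $\mathbb E[\xi\lambda^t]$. This moment is therefore zero for $t\le j$, and at most $\varepsilon'^j(2\mu)^t$ in absolute value for $t>j$. Hence, for every $y\ge1$ and $t\ge1$,
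$$|\mathbb E[\xi\lambda^t]|\le\varepsilon'^jy^{-(j+1)}(2\mu y)^t.\tag{14}$$

**Hellinger distance.** Put $F_i=\mathbb E[e^{-\lambda}\lambda^i/i!]$ and $G_i=\mathbb E[\xi e^{-\lambda}\lambda^i/i!]$. An action is unobserved with probability $F_0$ under both laws. For $i\ge1$, the two possible outcomes with count $i$ have probabilities $(F_i\pm G_i)/2$, and reflection exchanges them. So
$$H^2=\sum_{i\ge1}\big(\sqrt{F_i+G_i}-\sqrt{F_i-G_i}\big)^2\le2\sum_{i\ge1}\frac{G_i^2}{F_i}.$$
Expanding $e^{-\lambda}$ and using (14) bounds $G_i$, while (12) bounds $F_i$:
$$|G_i|\le\varepsilon'^jy^{-(j+1)}e^{2\mu y}\frac{(2\mu y)^i}{i!},\qquad F_i\ge\frac{e^{-2\mu}\mu^i}{8(j+1)^3\,i!}.$$
Summing over $i$ gives $H^2\le16(j+1)^3\varepsilon'^{2j}y^{-2(j+1)}e^{10\mu y^2}$. The choice $y^2=(j+1)/(10\mu)\ge1$ yields the stated bound. ∎
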